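# On singular arcs of bilinear heat equations with a rough potential: a Kelley condition and a generic bang-bang principle

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study Mayer problems for a semilinear heat equation in which one scalar control multiplies a fixed bounded potential $b$, under state and end point inequality constraints. We ask for which $b$ an optimal control can be singular.**

**For $b\notin H^1$ we prove a Kelley condition, valid where the state constraints are inactive. The missing Lie bracket is replaced by measures that locate the roughness of $b$. For a Baire typical $b$, among bounded, continuous or little Hölder functions, the condition says that the product of state and costate is nonnegative at every point of the domain. If such a $b$ has one sign, then, whatever the other data, every local minimizer is bang-bang wherever the state constraints are inactive and the state and the costate are nonzero. This principle fails for every nonconstant $b\in H^1$ and for every $b$ that changes sign.**

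## I. INTRODUCTION

Let $\Omega\subset\mathbb R^N$ be a bounded connected open set with smooth boundary, and let $\mathbb A$ be the Dirichlet Laplacian in $X=L^2(\Omega)$. On $I=[0,1]$ we study the control system

$$\dot x(t)=\mathbb Ax(t)+f(t,x(t))+u(t)\,b\,x(t),\qquad x(0)=x_0,\tag{1}$$

with the end point constraint

$$x(1)\in Q=\{x\in X: g_i(x)\le0,\ i=1,\dots,k\}\tag{2}$$

and, for every $t\in I$, the state constraint

$$x(t)\in K=\{x\in X:\varphi_j(x)\le0,\ j=1,\dots,q\}.\tag{3}$$

A control is a measurable function $u:I\to[c,d]$, where $c<d$. The potential $b$ belongs to $L^\infty(\Omega)$, and $f(t,x)$ stands for the function $\mathbf x\mapsto f(t,\mathbf x,x(\mathbf x))$. The problem is to

$$\text{minimize }\ g_0(x(1))\ \text{ over the solutions of (1)–(3).}\tag{4}$$

This class contains the heat transfer example of Frankowska, Marchini and Mazzola [7, Example 4.1], provided its source term is bounded. In that example the minimum principle determines an optimal control $\bar u$ whenever $\langle p(t),b\bar x(t)\rangle\neq0$, where $p$ is the costate. The remaining, singular, times are left open, and the hypothesis $b\in L^\infty$ puts them beyond the classical theory. Indeed, for smooth $b$ and for $f$ independent of the state, the condition of Kelley and Goh [10], [8] reads

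$$\int_\Omega p(t)\big(2|\nabla b|^2\bar x(t)+b^2f(t)\big)\,d\mathbf x\ge0.\tag{5}$$

*What replaces (5) when $b$ is merely bounded, and can optimal singular arcs still occur?*

To each $b\notin H^1(\Omega)$ we attach probability measures $\mu$ on $\overline\Omega$, called roughness measures. Theorem 3.1 states that, for a suitable multiplier,

$$\int_{\overline\Omega}p(t)\bar x(t)\,d\mu\ge0\tag{6}$$

at almost every time at which the control bounds and the state constraints are inactive. It needs no constraint qualification and no hypothesis on the structure of $\bar u$.

Unlike (5), condition (6) can consist of infinitely many inequalities. For a Baire typical $b$, *every* probability measure is a roughness measure, and one multiplier serves for all of them (Theorems 3.2 and 3.3). Then $p(t)\bar x(t)\ge0$ throughout $\Omega$, although the control is scalar. If $b$ has one sign, this excludes singular arcs, unless the state or the costate vanishes. For instance:

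*For a typical positive continuous $b$, and for all $c<d$, $x_0$, $f$, $g_0$ with the regularity stated in Section II, every local minimizer of the problem without (2)–(3) such that $\nabla g_0(\bar x(1))\ne0$ satisfies $\bar u(t)\in\{c,d\}$ for a.e. $t$ with $\bar x(t)\neq0$.*

The same holds in each little Hölder space of exponent less than one. By Theorem 3.4 it fails for every nonconstant $b\in H^1$, in particular for every nonconstant Lipschitz $b$, and for every $b$ that changes sign. We do not classify all the remaining potentials, and we do not bound the number of switchings.

The second order conditions of [7] are integral inequalities along a given critical direction. Conditions of Goh type for bilinear PDEs are due to Aronna, Bonnans and Kröner. In [1], which contains a pointwise condition of type (5), the control operator must preserve the domain of the generator. In [2], state constraints are treated for $b\in W^{2,\infty}$, under a qualification condition and with finitely many arcs. Bang-bang properties were deduced from second order conditions by Mazari, Nadin and Privat [15] and by Mazari [14], for controls depending on the space variable and for monotone costs. We borrow from them the idea that a weighted Dirichlet energy dominates the second variation at high frequency. Pointwise sign conditions for distributed additive controls are proved in [16].

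The phenomenon closest to ours comes from controllability. Beauchard and Marbach [4] found fractional quadratic drifts for scalar-input parabolic equations. They also built particular nonlinearities for which the quadratic term recovers infinitely many directions, near an equilibrium and in dimension one. To our knowledge, neither (6) nor a bang-bang principle for (1) that is valid for arbitrary costs was known.

As in [7], and in the tradition of [11], we construct second order tangents to the set of trajectories and then separate convex sets. The tangents are computed by an exponential change of unknown, familiar from singular stochastic PDEs [9] and from bilinear controllability [5]. The main difficulty is that an oscillation of the control also has a first order effect, on infinitely many constraints. We use parabolic smoothing to make this effect smaller than every negative power of the frequency.

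## II. PRELIMINARIES

### A. Notation

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and the scalar product of $X$, complexified when needed, and $\mathrm i$ is the imaginary unit;
- $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$ or $L^2(\mathbb R,X)$, and $\hat v(\theta)$ is the unitary Fourier transform in time;
- $W_r(J)=W^{1,r}(J,L^r(\Omega))\cap L^r(J,W^{2,r}(\Omega))$, for a compact interval $J$;
- the probability measures on $\overline\Omega$ carry the weak topology, metrized by the bounded Lipschitz distance.

*Definition 2.1:* A solution of (1) is a function $x\in\mathscr C(I,X)$ with $x(0)=x_0$ which, for every $s\in(0,1)$, is bounded on $[s,1]\times\Omega$ and is a mild solution on $[s,1]$. The pair $(x,u)$ is *admissible* if (2) and (3) hold as well. An admissible pair $(\bar x,\bar u)$ is a *local minimizer* if it is optimal among the admissible pairs in one of its neighborhoods in $\mathscr C(I,X)\times L^\infty(I)$.

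This requirement is weaker than the local optimality used in [7].

### B. Assumptions

Throughout the paper we assume the following conditions (H):

(*i*) $f:I\times\Omega\times\mathbb R\to\mathbb R$ is measurable and of class $C^3$ in its last variable, and $f,f_x,f_{xx},f_{xxx}$ are bounded on bounded sets;

(*ii*) $g_0,\dots,g_k$ and $\varphi_1,\dots,\varphi_q$ are of class $C^1$ on $X$.

Fix an admissible pair $(\bar x,\bar u)$, write $[t]=(t,\bar x(t))$, and set

$$\mathscr P=\partial_t-\Delta-f_x[t]-\bar u(t)b.$$

Let $\mathscr T(t,s)$, $0<s\le t\le1$, be the solution operator of $\mathscr Py=0$ with Dirichlet conditions. We use three known facts, on compact intervals $J\subset(0,1]$.

**(F1)** *Regularity* [12]. For $2\le r<\infty$, the solution of $\mathscr Py=g$ with zero initial and boundary data satisfies $\|y\|_{W_r}\le C\|g\|_{L^r}$. The same holds for the heat equation with Neumann conditions. The space $W_2(J)$ embeds compactly in $\mathscr C(J,X)$ and in $L^2(J,H^1)$. For $r>N+2$, the $W_r$ norm controls a Hölder norm of $y$ and of $\nabla y$. By cutting off in time, $\bar x\in W_r(J)$, and $g\mapsto\mathscr T(t,\cdot)^*g$ is bounded from $X$ to $W_r(J)$ when $J\subset(0,t)$.

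**(F2)** *Smoothing.* For $s<t$, the singular values of $\mathscr T(t,s)$ satisfy $s_m=O(m^{-r})$ for every $r$. Indeed, $\mathscr T(t,s)$ maps $X$ boundedly into $H^1_0$, so $s_m=O(m^{-1/N})$ by Weyl's law. One then splits $[s,t]$ into many pieces and uses $s_{m+m'-1}(TT')\le s_m(T)s_{m'}(T')$.

**(F3)** *Unique continuation.* If $s<t$ and $\mathscr T(t,s)^*g$ vanishes on a nonempty open subset of $\Omega$, then $g=0$. This combines spatial unique continuation for heat equations with bounded potential [6], [17] with backward uniqueness [13].

Fix $s>0$, and let $v\in L^\infty(I)$ vanish on $[0,s]$. Let $y^v,z^v$ vanish on $[0,s]$ and on $\partial\Omega$, and solve

$$\mathscr Py^v=vb\bar x,\qquad \mathscr Pz^v=vby^v+\tfrac12f_{xx}[t](y^v)^2.\tag{7}$$

By (F1), these define a bounded linear map and a bounded quadratic map of $v$, with values in $L^\infty(I\times\Omega)$. For small $\|v\|_\infty$, the contraction principle gives a solution $x$ for $\bar u+v$, equal to $\bar x$ on $[0,s]$, with $x-\bar x=O(\|v\|_\infty)$. Inserting this twice into the Taylor expansion of $f$ gives

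$$x-\bar x=y^v+z^v+O(\|v\|_\infty^3)\quad\text{in }L^\infty(I\times\Omega).\tag{8}$$

### C. Roughness measures and second order tangents

Let $\Delta_{\mathcal N}$ be the Neumann Laplacian. For real $\xi\ne0$, set

$$R_\xi=(\mathrm i\xi-\Delta_{\mathcal N})^{-1},\qquad e(\xi)=\|\nabla R_\xi b\|.$$

By the spectral theorem, $\|R_\xi\|\le|\xi|^{-1}$ and $\|\nabla R_\xi\|\le|\xi|^{-1/2}$. If $\nu_j$ are the eigenvalues of $-\Delta_{\mathcal N}$ and $b_j$ the coefficients of $b$, then $e(\xi)^2=\sum_j\nu_jb_j^2/(\xi^2+\nu_j^2)$. Hence, as $\xi\to+\infty$,

$$\sqrt\xi\,e(\xi)\to0,\qquad \xi\,e(\xi)\uparrow\|\nabla b\|,\tag{9}$$

where $\|\nabla b\|=+\infty$ if $b\notin H^1$. For nonconstant $b$, define the probability measures

$$\mu_\xi=e(\xi)^{-2}\,|\nabla R_\xi b|^2\,d\mathbf x.$$

*Definition 2.2:* A *scale* is a sequence $\Xi=(\xi_n)$ with $1\le\xi_n\to\infty$. The set $\mathscr R(b,\Xi)$ of *roughness measures* consists of the limits of the convergent sequences $(\mu_{\xi_n'})$ with $\xi_n\le\xi'_n\le\xi_n^2$. A nonconstant $b$ is *totally rough* if, for some scale, $\mathscr R(b,\Xi)$ contains every probability measure on $\overline\Omega$.

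By compactness, every nonconstant $b$ has a roughness measure at some scale. If $b\in H^1$, then $\mathrm i\xi R_\xi b\to b$ in $H^1$, and the only such measure is a multiple of $|\nabla b|^2d\mathbf x$. Thus a totally rough function is not in $H^1$.

Set

$$I_g=\{0\}\cup\{i\ge1:g_i(\bar x(1))=0\},\qquad \mathscr M_j=\{t\in I:\varphi_j(\bar x(t))=0\},\qquad\mathscr M=\bigcup_j\mathscr M_j.$$

Let $\Sigma$ be the set of $t\in(0,1)\setminus\mathscr M$ that are density points of $E_\gamma=\{c+\gamma\le\bar u\le d-\gamma\}$ for some $\gamma>0$. Up to a null set,

$$\Sigma=\{t\notin\mathscr M: c<\bar u(t)<d\}.$$

Every neighborhood of a point of $\Sigma$ meets $\Sigma$ in positive measure.

For $s\in(0,1)$ and a probability measure $\mu$, set $\zeta^{s,\mu}(t)=0$ for $t\le s$. For $t>s$, (F1) allows us to define $\zeta^{s,\mu}(t)\in X$ by

$$\langle g,\zeta^{s,\mu}(t)\rangle=\int_{\overline\Omega}\big(\mathscr T(t,s)^*g\big)\,\bar x(s)\,d\mu,\qquad g\in X.\tag{10}$$

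This is the response of the linearized equation to the impulse $\bar x(s)\mu$ at time $s$. Given a scale $\Xi$, let $\mathscr Z$ be the convex cone of finite sums

$$z=y^v+\sum_{l\ge1}\alpha_l\,\zeta^{t_l,\mu^l},\qquad v=\alpha_0(u-\bar u),\tag{11}$$

where all $\alpha_l\ge0$, $t_l\in\Sigma$, $\mu^l\in\mathscr R(b,\Xi)$, and $u$ is a control equal to $\bar u$ near $0$.

## III. THE MAIN RESULTS

We first show that the elements of $\mathscr Z$ act as second order tangents away from the times $t_l$. Separation then gives the Kelley condition and the bang-bang principle. The last two theorems show that this principle is typical, and identify potentials for which it fails.

*Proposition 3.1:* Let $b\notin H^1$, and let $z$ be as in (11) with distinct $t_l$. For every small $\sigma>0$ there exist $h_n\to0^+$ and solutions $(x_n,u_n)$ of (1), converging uniformly to $(\bar x,\bar u)$, such that

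$$x_n(t)=\bar x(t)+h_n^2z(t)+o(h_n^2)\quad\text{in }X,\text{ uniformly for }t\notin\textstyle\bigcup_l[t_l,t_l+2\sigma].\tag{12}$$

If $(\bar x,\bar u)$ is a local minimizer, then no $z\in\mathscr Z$ satisfies

$$\langle\nabla g_i(\bar x(1)),z(1)\rangle<0\quad\forall i\in I_g,\qquad\langle\nabla\varphi_j(\bar x(t)),z(t)\rangle<0\quad\forall j,\ \forall t\in\mathscr M_j.\tag{13}$$

*Proof:* Take $\sigma$ so small that the windows $[t_l,t_l+2\sigma]$ are disjoint subsets of $(0,1)\setminus\mathscr M$. Take $\gamma$ such that every $t_l$ is a density point of $E_\gamma$. Apply Proposition 5.1 to $E_\gamma$, $t_l$ and $\mu^l$, with frequencies in $[\xi_n,\xi_n^2]$. It gives functions $v_n^l$ with $\|v_n^l\|_\infty\le\xi_n^4$. Set

$$\tilde v_n=\sum_{l\ge1}\sqrt{\alpha_l}\,v_n^l,\qquad h_n=\xi_n^{-13},\qquad u_n=\bar u+h_n\tilde v_n+h_n^2v.$$

For large $n$ this is a control. Indeed, on $E_\gamma$ the perturbation is smaller than $\gamma$, and elsewhere $u_n$ is a convex combination of $\bar u$ and $u$. By (8),

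$$x_n=\bar x+h_ny^{\tilde v_n}+h_n^2\big(y^v+z^{\tilde v_n}\big)+O(h_n^3\xi_n^{12}).$$

The remainder is $o(h_n^2)$. By (23), so is $h_ny^{\tilde v_n}$ outside the windows.

Write $y_n^l=y^{v_n^l}$. The difference $z^{\tilde v_n}-\sum_l\alpha_lz^{v_n^l}$ is generated by multiples of the sources

$$v_n^{l'}by_n^l+f_{xx}[t]\,y_n^ly_n^{l'},\qquad t_l<t_{l'}.$$

These vanish before $t_{l'}$. Afterwards their norm is at most $C\xi_n^4\|y^l_n(t)\|$, which tends to zero uniformly by (23). Thus (12) follows from (24).

Now suppose that $z\in\mathscr Z$ satisfies (13). By (F1), the map $s\mapsto\zeta^{s,\mu}$ is continuous from $(0,1)\setminus\mathscr M$ to $\mathscr C(\mathscr M\cup\{1\},X)$. Since $\Sigma$ has no isolated point, we may move the $t_l$ slightly and assume that they are distinct. Let $x_n$ be as above.

For each $j$, there are $\varepsilon>0$ and an open neighborhood of $\mathscr M_j$ in $I$, disjoint from the windows, on which $\langle\nabla\varphi_j(\bar x),z\rangle\le-\varepsilon$. As $\bar x(I)$ is compact, on this neighborhood we have, uniformly,

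$$\varphi_j(x_n(t))\le\varphi_j(\bar x(t))-\varepsilon h_n^2+o(h_n^2).$$

Outside it, $\varphi_j(\bar x)$ is bounded above by a negative constant. Hence $x_n$ satisfies (3) for large $n$. The same argument at $t=1$ gives (2) and $g_0(x_n(1))<g_0(\bar x(1))$, which is impossible for a local minimizer. ■

*Theorem 3.1 (Kelley condition):* Let $b\in L^\infty(\Omega)\setminus H^1(\Omega)$, let $\Xi$ be a scale, and let $(\bar x,\bar u)$ be a local minimizer. Then there exist $\lambda_i\ge0$, for $i\in I_g$, and finite positive measures $\psi_j$ on $\mathscr M_j$, not all zero, such that

$$p(t)=\mathscr T(1,t)^*\sum_{i\in I_g}\lambda_i\nabla g_i(\bar x(1))+\sum_{j=1}^q\int_{(t,1]}\mathscr T(s,t)^*\nabla\varphi_j(\bar x(s))\,d\psi_j(s)\tag{14}$$

satisfies the minimum principle

$$\bar u(t)\langle p(t),b\bar x(t)\rangle=\min_{u\in[c,d]}u\,\langle p(t),b\bar x(t)\rangle\quad\text{for a.e. }t\in I\tag{15}$$

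and the second order condition

$$\int_{\overline\Omega}p(t)\bar x(t)\,d\mu\ge0\quad\text{for all }t\in\Sigma\text{ and all }\mu\in\mathscr R(b,\Xi).\tag{16}$$

*Proof:* The left-hand sides in (13) map $\mathscr Z$ onto a convex cone in $\mathbb R^{I_g}\times\prod_j\mathscr C(\mathscr M_j)$, where empty sets $\mathscr M_j$ are omitted. By Proposition 3.1, this cone misses the open cone of strictly negative elements. The Hahn–Banach and Riesz theorems give a nonzero nonnegative $(\lambda,\psi)$ such that

$$\sum_{i\in I_g}\lambda_i\langle\nabla g_i(\bar x(1)),z(1)\rangle+\sum_j\int_{\mathscr M_j}\langle\nabla\varphi_j(\bar x),z\rangle\,d\psi_j\ge0\quad\forall z\in\mathscr Z.$$

For $z=y^{u-\bar u}$, Fubini's theorem turns this into $\int_I(u-\bar u)\langle p,b\bar x\rangle\,dt\ge0$, which yields (15). For $z=\zeta^{t,\mu}$ it is (16), by (10). Here the integral in (14) converges in $\mathscr C(\overline\Omega)$, because $t$ is at positive distance from $\mathscr M$. ■

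The multiplier may depend on $\Xi$. If it is unique up to a factor, for instance when (2) and (3) are inactive, then (16) holds for all cluster points of $\mu_\xi$ as $\xi\to\infty$.

*Theorem 3.2 (Bang-bang principle):* Let $b$ be totally rough and let $(\bar x,\bar u)$ be a local minimizer. The multiplier in Theorem 3.1 can be chosen so that

$$p(t,\mathbf x)\,\bar x(t,\mathbf x)\ge0\quad\text{for all }t\in\Sigma,\ \mathbf x\in\Omega.\tag{17}$$

Assume further that $b\ge0$ a.e. or $b\le0$ a.e. Then, on each connected component $J$ of $(0,1)\setminus\mathscr M$, either $p\equiv0$, or

$$\bar u(t)\in\{c,d\}\quad\text{for a.e. }t\in J\text{ such that }\bar x(t)\ne0.$$

If $\mathscr M=\emptyset$, the first alternative implies $\sum_{I_g}\lambda_i\nabla g_i(\bar x(1))=0$ with $\lambda\ne0$. That is, $\bar x(1)$ is then a Fritz John point of the static problem of minimizing $g_0$ on $Q$.

*Proof:* For (17), use the scale of Definition 2.2 and take Dirac masses in (16).

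Next, $b$ cannot vanish a.e. on a ball $B\subset\Omega$. Otherwise, let $W=R_\xi b$ and $\chi\in C_c^\infty(B)$. Testing $\mathrm i\xi W-\Delta W=b$ with $\chi^2\overline W$ and taking real parts gives

$$\|\chi\nabla W\|\le2\|W\nabla\chi\|\le C/\xi=o(e(\xi)).$$

All roughness measures would then vanish on $B$, a contradiction.

Let $t\in\Sigma\cap J$. The function $\langle p,b\bar x\rangle$ is continuous on $J$ and vanishes a.e. on $\Sigma$ by (15), so it vanishes at $t$. Since $b$ has one sign, (17) gives $b\,p(t)\bar x(t)=0$ a.e. in $\Omega$. By continuity and the previous paragraph, $p(t)\bar x(t)\equiv0$.

If $\bar x(t)\ne0$, then $p(t)$ vanishes on a nonempty open set. We have $p(s)=\mathscr T(s',s)^*p(s')$ for all $s\le s'$ in $J$. By (F3), $p$ vanishes on $J$ after $t$, and hence on all of $J$. The last assertion follows by letting $t\to1$ in (14). ■

*Corollary 3.1:* Let $b$ be totally rough and of one sign. Let $(\bar x,\bar u)$ be any solution of (1) such that $c<\bar u(t)<d$ and $\bar x(t)\ne0$ on a set of positive measure. Then the contingent cone at $\bar x(1)$ to the reachable set of (1) at time $1$ is the whole of $X$.

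*Proof:* Drop (2) and (3). By (12), the contingent cone, which is closed, contains the closure of the convex cone $\{z(1):z\in\mathscr Z\}$. If $\langle g,\cdot\rangle\ge0$ on this cone, then $p=\mathscr T(1,\cdot)^*g$ satisfies (15) and (17). The preceding proof gives $g=0$. ■

*Theorem 3.3 (Genericity):* Let $\mathscr B$ be $L^\infty(\Omega)$, or a Banach space continuously embedded in $L^\infty(\Omega)$ in which the Lipschitz functions are densely and compactly embedded. Then the totally rough functions form a residual subset of $\mathscr B$.

This covers $\mathscr C(\overline\Omega)$ and the little Hölder spaces, that is, the closures of the Lipschitz functions in $C^{0,\alpha}(\overline\Omega)$, $0<\alpha<1$. Since $\{\operatorname{ess\,inf}b>0\}$ is open in $\mathscr B$, Theorem 3.2 applies to its typical element.

*Proof:* Choose $\chi_j\in C_c^\infty(\Omega)$ with $\|\chi_j\|=1$ such that the measures $\chi_j^2d\mathbf x$ are dense among the probability measures. Let $\mathscr O_m$ be the set of nonconstant $b\in\mathscr B$ for which there exist $\xi\ge m$ and $\xi^{(1)},\dots,\xi^{(m)}\in[\xi,\xi^2]$ with

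$$\operatorname{dist}\big(\mu_{\xi^{(l)}},\chi_l^2d\mathbf x\big)<1/m,\qquad l=1,\dots,m.$$

This set is open, because $\mu_\xi$ depends continuously on the nonconstant function $b\in L^2$. If $b\in\bigcap_m\mathscr O_m$, the corresponding numbers $\xi$ form a scale. Each probability measure is a limit of $\chi^2_{l(m)}d\mathbf x$ with $l(m)\le m$, so $b$ is totally rough. It remains to prove that $\mathscr O_m$ is dense.

For $M\ge2$ and $n\ge M^m$, put

$$\beta=\sum_{j=1}^m\chi_j\cos(M^jn\mathbf x_1),\qquad\xi=n^2,\qquad\xi^{(l)}=M^{2l}n^2\in[\xi,\xi^2].$$

Fix $M$ and let $n\to\infty$. The operator $\mathrm i\xi^{(l)}-\Delta_{\mathcal N}$ multiplies the $j$th term of $\beta$ by $\mathrm i\xi^{(l)}+\xi^{(j)}$, up to an error $O(n)$ in $L^2$. Since $\|\nabla R_{\xi^{(l)}}\|\le1/n$, we obtain in $L^2$

$$\sqrt{\xi^{(l)}}\,\nabla R_{\xi^{(l)}}\beta=-\sum_{j=1}^m\frac{M^{j-l}}{\mathrm i+M^{2(j-l)}}\,\chi_j\sin(M^jn\mathbf x_1)\,\mathbf e_1+O(1/n).\tag{18}$$

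The terms with $j\ne l$ have total norm at most $m/M$. The squared modulus of the term $j=l$ converges weakly to $\chi_l^2/4$.

Consider $b=b_0+\varepsilon\beta$. It has the same measures $\mu_\xi$ as $\beta+b_0/\varepsilon$. Replacing $\beta$ by this function adds to (18) a term of norm

$$\varepsilon^{-1}\sqrt{\xi^{(l)}}\,\|\nabla R_{\xi^{(l)}}b_0\|.$$

If $\mathscr B=L^\infty$, take any $b_0$ and any fixed $\varepsilon>0$. This norm tends to zero by (9), and $\|\beta\|_\infty$ is bounded independently of $M$ and $n$.

For the other spaces, take $b_0$ Lipschitz and $\varepsilon=1/n$. The norm is then at most $\|\nabla b_0\|/M$, by (9). For fixed $M$, the functions $\beta/n$ have bounded Lipschitz norms and tend to zero uniformly, hence in $\mathscr B$.

In both cases $b\in\mathscr O_m$ if first $M$ and then $n$ is large enough, and $b$ can be taken arbitrarily close to $b_0$. ■

The next theorem shows that Theorem 3.2 needs both roughness and a sign. Its third case is a partial converse of Theorem 3.1.

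*Theorem 3.4 (Optimal singular arcs):* Let $b\in L^\infty(\Omega)$ be nonconstant, and assume one of the following:

(*a*) $b\in H^1(\Omega)$;

(*b*) both $\{b>0\}$ and $\{b<0\}$ have positive measure;

(*c*) $b\notin H^1(\Omega)$, and some $\rho\in C_c^\infty(\Omega)$ satisfies $\int b\rho=0$, $\int b^2\rho>0$ and $\liminf_{\xi\to\infty}\int\rho\,d\mu_\xi>0$.

Then, for every constant $\bar u\in(c,d)$, there exist a bounded $x_0$, a bounded $f=f(t,\mathbf x)$ and a nonzero continuous linear $g_0$ for which $\bar u$ is the unique globally optimal control of the problem without (2)–(3). Moreover, $\bar x(t)\ne0$ for all $t$. In case (*c*), $p(t)\bar x(t)$ is a positive multiple of $\rho$.

*Proof:* Let $\Phi>0$ be the first Dirichlet eigenfunction of $-\Delta-\bar ub$, with eigenvalue $\Lambda$. Then $\Phi\in C^1(\overline\Omega)$, the operator $L=\mathbb A+\bar ub+\Lambda$ is self-adjoint and nonpositive, and $L\Phi=0$. We choose $\chi\in C^1(\overline\Omega)$, with $\Delta\chi$ bounded, such that

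$$\int b\chi\Phi^2=0,\qquad m_0:=\int b^2\chi\Phi^2>0.\tag{19}$$

In case (*a*) this is possible because $b$ and $b^2$ are linearly independent: an $H^1$ function on $\Omega$ with at most two values is constant. In case (*b*) take $\chi=1+\chi_1$, with a suitable nonnegative $\chi_1\in C_c^\infty(\Omega)$. In case (*c*) take $\chi=\rho/\Phi^2$.

For a large parameter $\kappa$, define

$$\bar x(t)=e^{(\Lambda-2\kappa)(1-t)}\chi\Phi,\quad x_0=\bar x(0),\quad f=(2\kappa-L)\bar x,\quad g_0=\langle\Phi,\cdot\rangle.$$

The source is bounded, since $L(\chi\Phi)=\Phi\Delta\chi+2\nabla\chi\cdot\nabla\Phi$. The pair $(\bar x,\bar u)$ solves (1), and its costate is $p(t)=e^{-\Lambda(1-t)}\Phi$.

Let $(x,u)$ be another solution. Put $v(s)=u(1-s)-\bar u$ on $[0,1]$ and $v=0$ elsewhere. Let $P$ solve $\dot P=LP+vbP$, $P(0)=\Phi$. Then $e^{-\Lambda(1-t)}P(1-t)$ solves the adjoint equation for $u$. Pairing it with the equation for $x-\bar x$ and using (19), we get

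$$g_0(x(1))-g_0(\bar x(1))=\int_{\mathbb R}\langle\tilde v\,b\chi\Phi,\delta\rangle\,ds,$$

where $\tilde v=e^{-\kappa s}v$, and $\delta=e^{-\kappa s}(P-\Phi)$ is extended by zero for $s<0$.

Let $\mathscr G$ be the Fourier multiplier $(\omega-L)^{-1}$ on $L^2(\mathbb R,X)$, with $\omega=\kappa+\mathrm i\theta$. Then

$$\delta=\mathscr G(\tilde vb\Phi)+\mathscr G(vb\delta).$$

Put $S^2=\int|\omega|^{-2}|\hat{\tilde v}|^2d\theta$. Since $\|(\omega-L)^{-1}\|\le1/|\omega|$, we have $\|\mathscr G\|\le1/\kappa$, and both $\mathscr G(\tilde vb\Phi)$ and $\mathscr G^*(\tilde vb\chi\Phi)$ have norm at most $CS$. For $\kappa\ge2(d-c)\|b\|_\infty$ it follows that $\|\delta\|_2\le CS$. Therefore

$$g_0(x(1))-g_0(\bar x(1))\ge\int_{\mathbb R}\Big(\operatorname{Re}H(\omega)-\frac C{|\omega|^2}\Big)|\hat{\tilde v}|^2\,d\theta,\tag{20}$$

where $C$ is independent of $\kappa$ and $u$, and

$$H(\omega)=\int_\Omega b\chi\Phi\,Y,\qquad Y=(\omega-L)^{-1}(b\Phi).$$

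It thus suffices to prove that

$$|\omega|^2\operatorname{Re}H(\omega)\to+\infty\quad\text{as }\operatorname{Re}\omega\to+\infty,\text{ uniformly in }\operatorname{Im}\omega.\tag{21}$$

Substitute $b\Phi=(\bar\omega-L)\overline Y$ in $H$ and integrate by parts. As $\operatorname{Re}\int Y\nabla\chi\cdot\nabla\overline Y=-\frac12\int|Y|^2\Delta\chi$, we find, for $\operatorname{Re}\omega\ge1$,

$$\operatorname{Re}H(\omega)=\operatorname{Re}\omega\int\chi|Y|^2+\int\chi|\nabla Y|^2+O(|\omega|^{-2}).\tag{22}$$

In this half-plane $\omega Y\to b\Phi$ in $X$ as $|\omega|\to\infty$. So the first term equals $|\omega|^{-2}(m_0+o(1))\operatorname{Re}\omega$. In case (*a*), $b\Phi\in H_0^1$ and the second term is $O(|\omega|^{-2})$. In case (*b*) the second term is nonnegative. This proves (21) in these two cases.

In case (*c*), let $\omega=1+\mathrm i\xi$ with $\xi\to+\infty$, and let $W=R_\xi b$. Then

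$$Y-\Phi W=(\omega-L)^{-1}(2\nabla\Phi\cdot\nabla W-\Phi W).$$

This resolvent has norm $O(\xi^{-1/2})$ from $X$ to $H^1_0$, and $\|W\|=O(1/\xi)=o(e(\xi))$. Hence $\nabla Y=\Phi\nabla W+o(e(\xi))$ in $L^2$, and (22) gives

$$G(\xi):=\operatorname{Re}H(1+\mathrm i\xi)=e(\xi)^2\Big(\int\rho\,d\mu_\xi+o(1)\Big).$$

Expanding in eigenfunctions of $L$ gives $H(\omega)=\sum_ja_j/(\omega+\nu'_j)$, with $\nu_j'\ge0$, $a_j$ real, $\sum|a_j|<\infty$ and $\sum a_j=m_0$. Thus $G$ is even and integrable on $\mathbb R$, with integral $\pi m_0$. Choose $\Theta$ such that $G\ge0$ outside $[-\Theta,\Theta]$ and $\int_{-\Theta}^\Theta G\ge\pi m_0/2$. Poisson's formula holds term by term. For $\omega=\kappa+\mathrm i\theta$ it yields

$$\operatorname{Re}H(\omega)\ge\frac1\pi\int_{-\Theta}^\Theta\frac{(\kappa-1)G(\xi)}{|\omega-1-\mathrm i\xi|^2}\,d\xi\ge\frac{\kappa-1}{|\omega|^2}\Big(\frac{m_0}2+o(1)\Big)$$

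as $\kappa\to\infty$, uniformly in $\theta$. This proves (21). ■

For any $b$, a nonzero smooth $\chi$ satisfying the first relation in (19) gives a singular pair obeying the minimum principle. So Theorem 3.2 cannot be obtained from (15) alone.

## IV. APPLICATIONS: HEAT TRANSFER PROBLEMS

*Example 4.1 (Tracking under an energy constraint):* Consider the problem of [7, Example 4.1], where $f=f(t,\mathbf x)$ and

$$g_0(x)=\tfrac12\|x-x_D\|^2,\qquad K=\{\|x\|^2\le1\},\qquad Q=\{\|x-x_1\|^2\le r\},\quad r>0.$$

Assume that $f\ge0$ is bounded and that $x_0\ge0$ is nonzero, so that $\bar x(t)\ne0$ for all $t$. The target $x_D\in X$ is arbitrary. Let $b$ be totally rough, with $\operatorname{ess\,inf}b>0$, and let $(\bar x,\bar u)$ be a local minimizer.

On each component of $(0,1)\setminus\mathscr M$ where $p\not\equiv0$, the control is bang-bang. Almost everywhere on $\mathscr M$ the derivative of $\|\bar x\|^2$ vanishes, so there

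$$\bar u(t)=\frac{\|\nabla\bar x(t)\|^2-\langle f(t),\bar x(t)\rangle}{\langle b\bar x(t),\bar x(t)\rangle}.$$

If $\mathscr M=\emptyset$, then $\bar u$ is bang-bang unless $\bar x(1)$ is the projection of $x_D$ onto $Q$, which is the only Fritz John point of the static problem.

Now drop (2) and (3). The map $u\mapsto x$ sends weakly convergent sequences of controls to uniformly convergent sequences [3], so an optimal control exists. If $x_D$ is not reachable, every optimal control is bang-bang. Hence the problem with the nonconvex control set $\{c,d\}$ has a solution, without relaxation.

In the setting of Theorem 3.4, whose data may change sign, the singular control is also the unique minimizer of the tracking cost with $x_D=\bar x(1)-\Phi$. Indeed, that cost differs from $\langle\Phi,x\rangle+\frac12\|x-\bar x(1)\|^2$ by a constant.

*Example 4.2 (An interface):* Let $b=b_0+\beta\mathbf 1_D$, where $b_0\in H^1\cap L^\infty$, $\beta\ne0$ is a constant, and $D\Subset\Omega$ is a nonempty smooth open set. Let $r$ be the signed distance to $\partial D$, positive in $D$. Let $\vartheta$ be a smooth cut-off, equal to $1$ near $\partial D$ and supported in a thin tubular neighborhood of it. With $\operatorname{Re}\sqrt{\mathrm i\xi}>0$, the function

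$$\widetilde W=\frac1{\mathrm i\xi}\Big(\mathbf 1_D-\frac\vartheta2\operatorname{sgn}(r)\,e^{-\sqrt{\mathrm i\xi}\,|r|}\Big)$$

lies in the domain of $\Delta_{\mathcal N}$, and $(\mathrm i\xi-\Delta)\widetilde W=\mathbf 1_D+O(\xi^{-3/4})$ in $L^2$. With (9), this gives

$$\nabla R_\xi b=\beta\nabla\widetilde W+O(\xi^{-1})\quad\text{in }L^2.$$

Near $\partial D$ we have $|\nabla\widetilde W|^2=(4\xi)^{-1}e^{-\sqrt{2\xi}|r|}$, and elsewhere this quantity is exponentially small. So $\mu_\xi$ converges to the normalized surface measure of $\partial D$, and (16) becomes

$$\int_{\partial D}p(t)\bar x(t)\,d\mathcal H^{N-1}\ge0,\qquad t\in\Sigma.$$

However small the jump, $\nabla b_0$ does not appear in this condition. For $b=1+\mathbf 1_D$, case (*c*) of Theorem 3.4 applies, since the integrals of $\rho$ over $D$, $\Omega\setminus D$ and $\partial D$ can be prescribed independently. Thus $b>0$ and $b\notin H^1$ do not suffice for the bang-bang principle.

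## V. APPENDIX

Here we construct the oscillations used in Proposition 3.1.

*Proposition 5.1:* Let $b\notin H^1$, $\xi_n\to+\infty$ and $\mu_{\xi_n}\to\mu$. Let $t_0\in(0,1)$ be a density point of a measurable set $E\subset I$, and let $0<2\sigma\le1-t_0$. For large $n$ there exist $v_n\in L^\infty(I)$, vanishing outside $E\cap[t_0,t_0+\sigma]$, such that $\|v_n\|_\infty\le\xi_n^2$ and

$$\sup_{t\ge t_0+\sigma}\|y^{v_n}(t)\|=O(\xi_n^{-r})\quad\text{for every }r>0,\tag{23}$$

$$\sup_{t\ge t_0+2\sigma}\|z^{v_n}(t)-\zeta^{t_0,\mu}(t)\|\to0.\tag{24}$$

*Proof:* We omit the index $n$, and write $t_1=t_0+\sigma$, $t_2=t_0+2\sigma$.

*Step 1: a large space of oscillations.* Set

$$\ell=\xi^{-1/2},\quad\epsilon=\frac{|[t_0,t_0+\ell]\setminus E|}{\ell},\quad m=\big\lceil\xi^{1/2}\max\{\xi^{-1/4},\epsilon^{1/4}\}\big\rceil,\quad\tau=\frac\ell{2m}.$$

Since $\epsilon\to0$, we have $m\ge\xi^{1/4}$, $\xi\tau\to\infty$ and $\xi\tau\sqrt\epsilon\to0$. Divide $[t_0,t_0+\ell]$ into $2m$ intervals of length $\tau$. We can select $m$ of them, $J_j=[r_j,r_j+\tau]$, such that $|J_j\setminus E|\le2\epsilon\tau$.

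Fix $\vartheta\in C_c^\infty(0,1)$ with $\|\vartheta\|_2=1$. For $\alpha\in\mathbb R^m$, with Euclidean norm $|\alpha|$, put

$$A(t)=\tau^{-1/2}\sum_{j=1}^m\alpha_j\,\vartheta\Big(\frac{t-r_j}\tau\Big),\qquad V^0=\xi^{-1}A\sin\xi t,\qquad v^0=\dot V^0.$$

Then $\|A\|_2=|\alpha|$, $\|\dot A\|_2\le C|\alpha|/\tau$, and $|v^0|\le C\tau^{-1/2}|\alpha_j|$ on $J_j$. Integrating $\int A^2\cos2\xi t\,dt$ by parts gives $\|v^0\|_2^2=(\frac12+o(1))|\alpha|^2$. Since $\big||\theta|-\xi\big|\le|\theta\pm\xi|$, we also have

$$\|(|\theta|-\xi)\widehat{V^0}\|_2\le\xi^{-1}\|\dot A\|_2=o(|\alpha|).$$

Let $c_j$ be the mean of $v^0$ on $E\cap J_j$. Define $v=v^0-c_j$ on $E\cap J_j$, and $v=0$ elsewhere. Thus $v$ depends linearly on $\alpha$. Let $V$ be its compactly supported primitive.

As $v^0$ has zero mean on $J_j$, we have $|c_j|\le C\epsilon\tau^{-1/2}|\alpha_j|$, and so $\|v-v^0\|_2\le C\sqrt\epsilon\,|\alpha|$. The function $V-V^0$ vanishes outside the interiors of the $J_j$. Hence

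$$\xi\|V-V^0\|_2\le\xi\tau\|v-v^0\|_2=o(|\alpha|).$$

Altogether, uniformly in $\alpha$,

$$\begin{aligned}&\|v\|_2=(2^{-1/2}+o(1))|\alpha|,&&\|v\|_\infty\le C\xi^{1/2}|\alpha|,\\&\|V\|_2\le C|\alpha|/\xi,&&\|(|\theta|-\xi)\hat V\|_2=o(|\alpha|).\end{aligned}\tag{25}$$

*Step 2: removing the first order effect.* Let $t'=t_0+\sigma/2$, so that $v=0$ after $t'$ for large $n$. There is a subspace of $X$ of codimension $m-1$ on which the norm of $\mathscr T(t_1,t')$ equals its singular value $s_m$. Choose $\alpha\ne0$ such that $y^v(t')$ lies in this subspace, and normalize it by

$$\|v\|_2=1/e(\xi).$$

By (9) and (25), $|\alpha|\le C/e(\xi)=o(\xi)$. Therefore $\|V\|_2\to0$, and $\|v\|_\infty\le\xi^2$ for large $n$. For $t\ge t_1$ we get $\|y^v(t)\|\le Cs_m\xi^2$. Since $m\ge\xi^{1/4}$, (F2) gives (23).

*Step 3: concentration of energy.* Let $w$ solve

$$\dot w=\Delta_{\mathcal N}w+vb\quad\text{on }\mathbb R,\qquad w=0\ \text{ for }t\le t_0.$$

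The spatial mean of $w$ is a multiple of $V$, and its remaining part decays exponentially. So $w\in L^2(\mathbb R,H^1)$ and $\hat w(\theta)=\hat v(\theta)R_\theta b$. In particular, $\|w\|_2\le\|b\|\,\|V\|_2\to0$.

For $\theta>0$ we have $R_\theta-R_\xi=\mathrm i(\xi-\theta)R_\theta R_\xi$, and these operators commute with $(-\Delta_{\mathcal N})^{1/2}$. Hence

$$\|\nabla(R_\theta-R_\xi)b\|\le\frac{|\theta-\xi|}\theta\,e(\xi).$$

Moreover, $R_{-\theta}b=\overline{R_\theta b}$ and $\hat v=\mathrm i\theta\hat V$. Thus, for all $\theta\ne0$,

$$\big\|\,|\nabla\hat w(\theta)|-|\hat v(\theta)|\,|\nabla R_\xi b|\,\big\|\le e(\xi)\,\big||\theta|-\xi\big|\,|\hat V(\theta)|.$$

Apply Plancherel's theorem and the triangle inequality in $L^2(d\theta)$, for a.e. $\mathbf x$. By (25),

$$\Big\|\Big(\int_{\mathbb R}|\nabla w|^2dt\Big)^{1/2}-\frac{|\nabla R_\xi b|}{e(\xi)}\Big\|\le e(\xi)\,o(|\alpha|)\to0.$$

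So the spatial marginal of $|\nabla w|^2dt\,d\mathbf x$ converges to $\mu$. After $t_0+\ell$, $w$ solves the free heat equation and $\|w(t)\|$ is nonincreasing. For each fixed $s>0$ and large $n$, this gives

$$2\int_{t_0+s}^\infty\|\nabla w\|^2dt\le\|w(t_0+s)\|^2\le\frac{\|w\|_2^2}{s-\ell}\to0.$$

We conclude that

$$\|w\|_2\to0,\qquad\|w(t_1)\|\to0,\qquad|\nabla w|^2dt\,d\mathbf x\rightharpoonup\delta_{t_0}\otimes\mu\ \text{ on }[t_0,t_1]\times\overline\Omega.\tag{26}$$

*Step 4: the second order effect.* We work on $J=[t_0,t_1]$, where $\bar x$, $w$, $y=y^v$ and $z=z^v$ belong to every $W_r$. The function $F=\mathscr P\bar x=f[t]-f_x[t]\bar x$ is bounded. For $g\in W_2(J)$ we have the product rule

$$\mathscr P(wg)=w\,\mathscr Pg+vbg-2\nabla w\cdot\nabla g.$$

Hence $\eta=y-w\bar x$ has zero initial and boundary data and satisfies

$$\mathscr P\eta=2\nabla w\cdot\nabla\bar x-Fw.$$

By (26), $w$ tends to zero in $L^2(J\times\Omega)$ and $\nabla w$ is bounded there. So the right-hand side tends to zero weakly. By (F1), $\eta\to0$ strongly in $\mathscr C(J,X)$ and in $L^2(J,H^1)$. In particular, $y\to0$ in $L^2(J\times\Omega)$.

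Apply the product rule to $g=\frac12(y+\eta)=\eta+\frac12w\bar x$, and subtract the result from the equation for $z$ in (7). This gives the identity

$$\mathscr P\big(z-w\eta-\tfrac12w^2\bar x\big)=\bar x\,|\nabla w|^2+2\nabla w\cdot\nabla\eta+\tfrac12Fw^2+\tfrac12f_{xx}[t]\,y^2.\tag{27}$$

The last three terms tend to zero in $L^1(J\times\Omega)$. Also, $(w\eta+\frac12w^2\bar x)(t_1)\to0$ in $L^1(\Omega)$.

Pair (27) with $P=\mathscr T(t_2,\cdot)^*P_2$, where $\|P_2\|\le1$. By (F1), these functions $P$ form a relatively compact subset of $\mathscr C(J\times\overline\Omega)$. So (26) gives, uniformly in $P_2$,

$$\langle P(t_1),z(t_1)\rangle=\int_J\!\int_\Omega P\bar x\,|\nabla w|^2\,d\mathbf x\,dt+o(1)\to\int_{\overline\Omega}P(t_0)\bar x(t_0)\,d\mu.$$

By (10), this means that $\mathscr T(t_2,t_1)z(t_1)\to\zeta^{t_0,\mu}(t_2)$ in $X$. Finally, for $t\ge t_1$ the source in the equation for $z$ is $\frac12f_{xx}[t]y^2$. Its norm is at most $C\xi^2\|y(t)\|$, which tends to zero uniformly by (23). This proves (24). ■
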